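\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ud}{\mathrm{d}}

\title{\Large\bf On unbiased estimation in the gamma model\\
and Laplace inversion: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Papadatos (2022) characterized the functions of the rate of a gamma
distribution that have an unbiased estimator of finite variance,
expanded this estimator in Laguerre polynomials, and deduced an
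inversion formula for the Laplace transform. We give a short proof of
these results, for every shape parameter. One identity, obtained by
differentiating under the integral sign, yields the orthonormal
polynomials, the necessity of the criterion and its sufficiency. This
argument assumes nothing about Laguerre polynomials and evaluates no
series. The supplementary assertion that the expansion converges almost
everywhere is derived in a few lines from Fej\'er's asymptotic formula
and Carleson's theorem.
\end{abstract}

\section{Introduction}

A function $u$ on $(0,\infty)$ is determined almost everywhere by its
Laplace transform
\begin{equation}\label{LT}
\phi(\lambda)=\int_0^\infty e^{-\lambda x}u(x)\,\ud x;
\end{equation}
see Lerch (1903). It can be recovered by the Bromwich integral or the
Post--Widder formula (see Widder (1946)), or as a series in the Laguerre
polynomials
\begin{equation}\label{Lag}
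L_n(x)=\sum_{k=0}^n\binom nk\frac{(-x)^k}{k!}.
\end{equation}
The last method goes back to Tricomi (1935) and Widder (1935); see also
Shohat (1940).

Papadatos (2022) arrived at such a series from a statistical question:
which functions $h(\lambda)$ of the rate of a gamma distribution have a
uniformly minimum variance unbiased estimator (UMVUE)? His main theorem
gives a necessary and sufficient condition. His proof takes Rodrigues'
formula and the orthonormality and completeness of the Laguerre system as
known. For sufficiency, it computes the mean of each polynomial under a
second gamma law, using the Stein-type identity of Afendras {\it et al}
(2011), and then sums the resulting series, which an induction identifies
as a Taylor series.

The shortest alternative we know is the classical one, through the
generating function of the Laguerre polynomials; for the exponential
weight see Lien {\it et al} (2007, Section 2). It starts from the
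orthogonality relations and the generating function, and must justify a
termwise integration. It produces Taylor coefficients in the unit disc,
which must then be identified with the constants in the criterion.
Finally it needs Lerch's theorem to match different values of $\lambda$.

The proof below keeps this final step and replaces all the others by
identity \eqref{key}. Applied to monomials, the identity proves
orthonormality. Applied to an unbiased estimator, it proves necessity.
Applied to the candidate estimator, it shows that the mean of the
candidate has the same derivatives as $h$ at one point. This proves
sufficiency without any computation of that mean.

The identity itself is not new. It is formula (2.15) of Papadatos (2022),
who derives it from Rodrigues' formula and uses it for necessity.
Generating orthogonal polynomials by differentiating a density in its
parameter, and expanding a UMVUE in them, are ideas found in Seth (1949),
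Abbey and David (1970) and Morris (1982, 1983). Our contribution is the
observation that this identity carries the whole proof. Section
\ref{sec.2} treats the estimation problem and Section \ref{sec.3} the
inversion formula.

\section{On the best unbiased estimator in the gamma model}
\label{sec.2}

\subsection{Preliminaries}

Fix $a>0$, and let $X$ have density
\[
f_\lambda(x)=\frac{\lambda^a}{\Gamma(a)}x^{a-1}e^{-\lambda x},\qquad x>0,
\]
where $\lambda>0$ is unknown. Its moments are
$\E_\lambda X^k=[a]_k\lambda^{-k}$, where $[a]_k=a(a+1)\cdots(a+k-1)$
and $[a]_0=1$. Let $L^2(\lambda)$ be the real Hilbert space with inner
product $\langle v,w\rangle_\lambda=\int_0^\infty vwf_\lambda\,\ud x$,
and put $L^2_0=\bigcap_{\lambda>0}L^2(\lambda)$. If $\mu\le\lambda$, then
$f_\lambda\le(\lambda/\mu)^af_\mu$, so $L^2(\mu)$ is continuously
embedded in $L^2(\lambda)$.

The mean of $v\in L^2(\lambda)$, as a function of the parameter, is
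\[
m_v(s)=\int_0^\infty v(x)f_s(x)\,\ud x .
\]
We use two basic properties of Laplace integrals, and recall why they
hold.

\begin{enumerate}
\item[(P1)] {\it The function $m_v$ is holomorphic for
$\RE s>\lambda/2$, and can be differentiated there any number of times
under the integral sign.}

Indeed, for $\sigma>\lambda/2$ and $k\ge0$ the function
$|v(x)|x^{a-1+k}e^{-\sigma x}$ is integrable by the Cauchy--Schwarz
inequality, so dominated convergence applies.

\item[(P2)] (Lerch) {\it If $m_v(s)=0$ for all $s\ge\lambda$, then $v=0$
a.e.}

Indeed, the values $s=\lambda,\lambda+1,\ldots$ give
$\int_0^\infty P(e^{-x})v(x)f_\lambda(x)\,\ud x=0$ for all polynomials
$P$. By Weierstrass' theorem this extends to all $P\in C[0,1]$, so
$vf_\lambda=0$ a.e.
\end{enumerate}

An estimator $u(X)$ is unbiased for $h:(0,\infty)\to\RR$ if $m_u=h$ on
$(0,\infty)$. If such a $u$ lies in $L^2_0$, it is the UMVUE: by (P2),
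any unbiased competitor with finite variance at some $\lambda$ equals $u$
a.e. The problem is therefore to decide when $m_u=h$ has a solution in
$L^2_0$, and to find it. A sample of size $N$ leads to the same problem
with shape $Na$, by the Rao--Blackwell theorem applied to the sum of the
observations.

\subsection{Results}

For $n\ge0$ and smooth $g$, put
\begin{equation}\label{D}
c_n=\sqrt{n!\,[a]_n},\qquad
D_ng(\lambda)=\frac{(-1)^n\lambda}{c_n}\,
\frac{\ud^n}{\ud\lambda^n}\Big[\lambda^{n-1}g(\lambda)\Big].
\end{equation}
Write $\beta_n(\lambda)=D_nh(\lambda)$ and $\CC^+=\{s\in\CC:\RE s>0\}$.
The next three statements are Theorems 2.2--2.4 of Papadatos (2022), the
first being his main theorem.

\begin{theo}\label{th.main}
A function $h:(0,\infty)\to\RR$ has a UMVUE $u(X)$ with $u\in L^2_0$ if
and only if
\begin{enumerate}
\item[\rm(1)] $h$ has a holomorphic extension to $\CC^+$, and
\item[\rm(2)] $\sum_{n=0}^\infty\beta_n(\lambda)^2<\infty$ for every
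$\lambda>0$.
\end{enumerate}
\end{theo}

\begin{theo}\label{th.H}
Let $h$ satisfy {\rm(1)}, let $\lambda>0$, and put
$H_\lambda(y)=h\big(\lambda/(1-y)\big)$ for $|y|<1$. Then
$\beta_n(\lambda)=(-1)^nH_\lambda^{(n)}(0)/c_n$ for all $n\ge0$.
\end{theo}

\begin{theo}\label{th.u}
Let $h$ satisfy {\rm(1)} and {\rm(2)}. Denote by
$\{q_{n;\lambda}\}_{n\ge0}$ the complete orthonormal system of
polynomials in $L^2(\lambda)$, with $q_{n;\lambda}$ of degree $n$ and
with positive leading coefficient. For every choice of $\lambda_0>0$, the
UMVUE is given by
\begin{equation}\label{u}
u(x)=\sum_{n=0}^\infty\beta_n(\lambda_0)\,q_{n;\lambda_0}(x),
\end{equation}
with convergence in $L^2(\lambda)$ for all $\lambda\ge\lambda_0$ and
almost everywhere. Moreover,
\begin{equation}\label{var}
\Var_\lambda u(X)=\sum_{n=1}^\infty\beta_n(\lambda)^2,\qquad\lambda>0.
\end{equation}
\end{theo}

\begin{exam}
For $h(\lambda)=\lambda^p$ with $p>0$, the quantity
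$\beta_n(\lambda)^2=\lambda^{2p}[p]_n^2/(n!\,[a]_n)$ has exact order
$n^{2p-a-1}$. So (2) holds precisely when $p<a/2$. This is also the range
in which the familiar estimator $\Gamma(a)X^{-p}/\Gamma(a-p)$ has finite
variance.
\end{exam}

\subsection{Proofs}

By Leibniz' rule,
\begin{equation}\label{tri}
D_ng(\lambda)=\frac{(-\lambda)^n}{c_n}\,g^{(n)}(\lambda)
+\sum_{k<n}d_{n,k}(\lambda)\,g^{(k)}(\lambda),
\end{equation}
with coefficients $d_{n,k}$ that do not depend on $g$. Letting $D_n$ act
on the parameter, we {\it define}
\begin{equation}\label{q}
q_{n;\lambda}(x)=\frac{D_nf_\lambda(x)}{f_\lambda(x)}.
\end{equation}
Since $(\partial_\lambda^kf_\lambda)/f_\lambda$ is a polynomial in $x$
with leading term $(-x)^k$, formula \eqref{tri} shows that
$q_{n;\lambda}$ is a polynomial with leading term $(\lambda x)^n/c_n$.
By the following lemma, these are the polynomials of Theorem \ref{th.u}.

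\begin{lem}\label{lem}
For every $v\in L^2(\lambda)$ and $n\ge0$,
\begin{equation}\label{key}
\langle v,q_{n;\lambda}\rangle_\lambda=D_nm_v(\lambda).
\end{equation}
The polynomials $q_{n;\lambda}$ are orthonormal in $L^2(\lambda)$.
\end{lem}

\begin{proof}
By (P1) we may apply $D_n$ under the integral defining $m_v$, which gives
\eqref{key}. For $v(x)=x^k$ we have $m_v(s)=[a]_ks^{-k}$, so
\[
\langle x^k,q_{n;\lambda}\rangle_\lambda
=\frac{(-1)^n\lambda\,[a]_k}{c_n}\,
\frac{\ud^n}{\ud\lambda^n}\lambda^{n-1-k}
=\begin{cases}0,&0\le k<n,\\ c_n\lambda^{-n},&k=n.\end{cases}
\]
As the leading coefficient of $q_{n;\lambda}$ is $\lambda^n/c_n$, this is
orthonormality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.main}]
Suppose that $h=m_u$ with $u\in L^2_0$. Then (1) follows from (P1), since
$\lambda$ can be arbitrarily small. By \eqref{key},
$\beta_n(\lambda)=\langle u,q_{n;\lambda}\rangle_\lambda$, so (2) follows
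from Bessel's inequality.

Conversely, assume (1) and (2). For each $\lambda>0$ the orthogonal
series
\[
u_\lambda=\sum_{n=0}^\infty\beta_n(\lambda)\,q_{n;\lambda}
\]
converges in $L^2(\lambda)$, and \eqref{key} gives
\[
D_nm_{u_\lambda}(\lambda)=\langle u_\lambda,q_{n;\lambda}\rangle_\lambda
=\beta_n(\lambda)=D_nh(\lambda),\qquad n\ge0.
\]
By the triangular form \eqref{tri}, the analytic functions
$s\mapsto m_{u_\lambda}(s)$ and $h$ have the same derivatives of all
orders $n\ge0$ at $s=\lambda$. Hence $m_{u_\lambda}=h$ on
$(\lambda/2,\infty)$. For $\mu<\lambda$, (P2) applied to
$u_\mu-u_\lambda\in L^2(\lambda)$ now gives $u_\mu=u_\lambda$ a.e. Thus
$u=u_1$ belongs to every $L^2(\lambda)$, and $m_u=h$ on $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.H}]
The claim is that
$H_\lambda^{(n)}(0)=\lambda\frac{\ud^n}{\ud\lambda^n}[\lambda^{n-1}h(\lambda)]$.
Both sides are linear in $h$ and depend only on
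$h(\lambda),\ldots,h^{(n)}(\lambda)$. We may therefore replace $h$ by its
Taylor polynomial of order $n$ at $\lambda$, and then by a monomial
$s^k$, $k\ge0$. In that case both sides equal $[k]_n\lambda^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.u}]
We have shown that $u=u_{\lambda_0}$ a.e.\ for every $\lambda_0$. This is
\eqref{u} in $L^2(\lambda_0)$, and hence in $L^2(\lambda)$ for
$\lambda\ge\lambda_0$. Likewise $u=u_\lambda$ gives
$\E_\lambda u(X)^2=\sum_{n\ge0}\beta_n(\lambda)^2$, and subtracting
$\beta_0(\lambda)^2=h(\lambda)^2$ gives \eqref{var}. Completeness of the
polynomials has not been used, but it follows too. If $v$ is orthogonal
to all $q_{n;\lambda}$, then $m_v=0$ by \eqref{key}, \eqref{tri} and
(P1), so $v=0$ by (P2).

Only a.e.\ convergence remains. Papadatos quotes it from Muckenhoupt
(1970). The idea of reducing it to Carleson's theorem through asymptotics
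is the one behind that paper, but for square-summable coefficients the
reduction can be made directly. We use two classical results, here and
nowhere else.

\begin{itemize}
\item {\it Fej\'er's formula} (Szeg\H{o} (1975), Theorem 8.22.1). For
$\alpha>-1$, let $L_n^{(\alpha)}$ be the orthogonal polynomials for the
weight $x^\alpha e^{-x}$, with leading coefficients $(-1)^n/n!$. For
fixed $x>0$, as $n\to\infty$,
\[
L_n^{(\alpha)}(x)=
\frac{e^{x/2}\,n^{\alpha/2-1/4}}{\sqrt\pi\,x^{\alpha/2+1/4}}
\cos\Big(2\sqrt{nx}-\frac{\alpha\pi}2-\frac\pi4\Big)
+O(n^{\alpha/2-3/4}).
\]
\item {\it Carleson's theorem} (Carleson (1966); for Fourier integrals
see Lacey and Thiele (2000)). If $\int_0^\infty|G(\xi)|^2\,\ud\xi<\infty$,
then $\int_0^RG(\xi)e^{it\xi}\,\ud\xi$ converges as $R\to\infty$ for
a.e.\ $t\in\RR$.
\end{itemize}

Write $\beta_n=\beta_n(\lambda_0)$, fix $x>0$, and put
$t=2\sqrt{\lambda_0x}$. Implied constants may depend on $a$ and $t$, but
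not on $n$. Comparison of leading coefficients gives
$q_{n;\lambda_0}(x)=(-1)^n\sqrt{n!/[a]_n}\,L_n^{(a-1)}(\lambda_0x)$.
Since $n!/[a]_n=\Gamma(a)n^{1-a}(1+O(1/n))$, Fej\'er's formula becomes
\begin{equation}\label{F}
(-1)^nq_{n;\lambda_0}(x)
=\RE\big(C\,n^{-1/4}e^{it\sqrt n}\big)+O(n^{-3/4}),
\end{equation}
where $C=C(a,t)\in\CC$. For $n\ge1$, the interval
$I_n=[\sqrt n,\sqrt{n+1})$ has length $\frac12n^{-1/2}+O(n^{-3/2})$, and
$e^{it\xi}=e^{it\sqrt n}+O(n^{-1/2})$ on it. Therefore
\begin{equation}\label{I}
n^{-1/4}e^{it\sqrt n}
=2n^{1/4}\int_{I_n}e^{it\xi}\,\ud\xi+O(n^{-3/4}).
\end{equation}
Let $G=2(-1)^nn^{1/4}\beta_n$ on $I_n$ and $G=0$ on $(0,1)$. This
function does not depend on $x$, and
$\int_0^\infty G^2\,\ud\xi\le2\sum\beta_n^2<\infty$ because
$|I_n|\le\frac12n^{-1/2}$. By \eqref{F} and \eqref{I},
\[
\beta_nq_{n;\lambda_0}(x)
=\RE\Big(C\int_{I_n}G(\xi)e^{it\xi}\,\ud\xi\Big)
+O\big(|\beta_n|n^{-3/4}\big).
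\]
The error terms are summable by the Cauchy--Schwarz inequality. By
Carleson's theorem the main terms form a convergent series for a.e.\
$t$, that is, for a.e.\ $x$. So the series \eqref{u} converges a.e.,
necessarily to its $L^2(\lambda_0)$ limit $u$.
\end{proof}

\begin{rem}
Condition (1) can be weakened to $h\in C^\infty(0,\infty)$. Put
$g(\theta)=h(1/\theta)$, so that $H_{1/\theta}(y)=g(\theta-\theta y)$.
The proof of Theorem \ref{th.H} needs only smoothness, and gives
\[
\frac{|g^{(n)}(\theta)|\,\theta^n}{n!}
=|\beta_n(1/\theta)|\sqrt{\frac{[a]_n}{n!}}.
\]
Under (2) the right side grows at most polynomially in $n$, so the Taylor
series of $g$ at $\theta$ has radius of convergence at least $\theta$. By
Pringsheim's theorem, proved by Boas (1935), a smooth function whose
Taylor radii are bounded away from zero on an interval is analytic there.
Hence $h$ is real analytic on $(0,\infty)$, and our proof of sufficiency
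uses no more of (1) than this.
\end{rem}

\section{The inversion formula for the Laplace transform}
\label{sec.3}

Take $a=1$ and $h(\lambda)=\lambda\phi(\lambda)$. The equation $m_u=h$ is
then \eqref{LT}, and $c_n=n!$. By \eqref{q}, Leibniz' rule and
\eqref{Lag},
\[
q_{n;\lambda}(x)=\frac{(-1)^ne^{\lambda x}}{n!}\,
\frac{\partial^n}{\partial\lambda^n}\big[\lambda^ne^{-\lambda x}\big]
=(-1)^nL_n(\lambda x).
\]
The function $H_\lambda$ becomes
\[
\Phi_\lambda(y)=\frac{\lambda}{1-y}\,\phi\Big(\frac{\lambda}{1-y}\Big),
\qquad|y|<1,
\]
and, for $\phi$ holomorphic in $\CC^+$, Theorem \ref{th.H} reads
\[
(-1)^n\beta_n(\lambda)
=\frac{\lambda}{n!}\,\frac{\ud^n}{\ud\lambda^n}
\big[\lambda^n\phi(\lambda)\big]
=\frac{\Phi_\lambda^{(n)}(0)}{n!}.
\]
Substituting in Theorems \ref{th.main} and \ref{th.u} gives both parts of
Theorem 3.1 of Papadatos (2022).

\begin{theo}
Let $a=1$. A function $\phi:(0,\infty)\to\RR$ is the Laplace transform of
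some $u\in L^2_0$ if and only if it extends holomorphically to $\CC^+$
and
\[
\sum_{n=0}^\infty\Big(\frac{\lambda}{n!}\,\frac{\ud^n}{\ud\lambda^n}
\big[\lambda^n\phi(\lambda)\big]\Big)^2
=\sum_{n=0}^\infty\Big(\frac{\Phi_\lambda^{(n)}(0)}{n!}\Big)^2<\infty
\qquad\text{for all }\lambda>0.
\]
In that case, for every choice of $\lambda_0>0$,
\[
u(x)=\sum_{n=0}^\infty\frac{\Phi_{\lambda_0}^{(n)}(0)}{n!}\,
L_n(\lambda_0x),
\]
almost everywhere and in $L^2\big((0,\infty),e^{-\lambda x}\ud x\big)$
for all $\lambda\ge\lambda_0$.
\end{theo}

\section*{References}
{\small
\begin{enumerate}
\item Abbey, J.L.; David, H.T. (1970). The construction of uniformly
minimum variance unbiased estimators for exponential distributions.
{\it Ann.\ Math.\ Statist.}, vol.~41, 1217--1222.
\item Afendras, G.; Papadatos, N.; Papathanasiou, V. (2011). An extended
Stein-type covariance identity for the Pearson family with applications
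to lower variance bounds. {\it Bernoulli}, vol.~17, 507--529.
\item Boas, R.P. (1935). A theorem on analytic functions of a real
variable. {\it Bull.\ Amer.\ Math.\ Soc.}, vol.~41, 233--236.
\item Carleson, L. (1966). On convergence and growth of partial sums of
Fourier series. {\it Acta Math.}, vol.~116, 135--157.
\item Lacey, M.; Thiele, C. (2000). A proof of boundedness of the
Carleson operator. {\it Math.\ Res.\ Lett.}, vol.~7, 361--370.
\item Lerch, M. (1903). Sur un point de la th\'eorie des fonctions
g\'en\'eratrices d'Abel. {\it Acta Math.}, vol.~27, 339--351.
\item Lien, T.N.; Trong, D.D.; Pham Ngoc Dinh, A. (2007). Laguerre
polynomials and the inverse Laplace transform using discrete data.
arXiv:0705.2825.
\item Morris, C.N. (1982). Natural exponential families with quadratic
variance functions. {\it Ann.\ Statist.}, vol.~10, 65--80.
\item Morris, C.N. (1983). Natural exponential families with quadratic
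variance functions: statistical theory. {\it Ann.\ Statist.}, vol.~11,
515--529.
\item Muckenhoupt, B. (1970). Equiconvergence and almost everywhere
convergence of Hermite and Laguerre series. {\it SIAM J.\ Math.\ Anal.},
vol.~1, 295--321.
\item Papadatos, N. (2022). On the inversion of the Laplace transform (In
Memory of Dimitris Gatzouras). arXiv:2205.10810.
\item Seth, G.R. (1949). On the variance of estimates. {\it Ann.\ Math.\
Statist.}, vol.~20, 1--27.
\item Shohat, J. (1940). Laguerre polynomials and the Laplace transform.
{\it Duke Math.\ J.}, vol.~6, 615--626.
\item Szeg\H{o}, G. (1975). {\it Orthogonal Polynomials}, 4th ed.
American Mathematical Society, Providence.
\item Tricomi, F. (1935). Trasformazione di Laplace e polinomi di
Laguerre. {\it Rend.\ Accad.\ Naz.\ Lincei} (6), vol.~21, 232--239.
\item Widder, D.V. (1935). An application of Laguerre polynomials.
{\it Duke Math.\ J.}, vol.~1, 126--136.
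\item Widder, D.V. (1946). {\it The Laplace Transform}. Princeton
University Press.
\end{enumerate}
}

\end{document}
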